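\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Ldim}{\mathrm{Ldim}}
\newcommand{\fat}{\mathrm{fat}}
\newcommand{\twr}{\mathrm{twr}}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}

\title{A Short Proof of the Equivalence between Online and Private
Learnability beyond Binary Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jung, Kim and Tewari showed that private learnability implies online
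learnability in multi-class classification and in regression, and that the
converse holds in multi-class classification. We give short, self-contained
proofs of both implications, with bounds at least as strong as theirs. First,
we obtain the $\Omega(\log^* d)$ sample lower bound without Ramsey theory and
without threshold functions. We cut a random branch of a shattered tree into
blocks and train the learner on some of them; the deepest block that it
predicts well then solves the interior point problem. One argument handles
both settings. Second, we obtain the converse from a tournament of fixed size
followed by a single weighted draw.
\end{abstract}

\section{Introduction}

\emph{Online learning} asks for few mistakes on an adversarial sequence of
examples. \emph{Differentially private (DP) learning} asks for an accurate
hypothesis that reveals little about any one example. Alon, Livni, Malliaris
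and Moran~\cite{ALMM} and Bun, Livni and Moran~\cite{BLM} proved that the same
binary classes are learnable in the two models.

Jung, Kim and Tewari~\cite{JKT} carried this beyond binary labels. Their main
result~\cite[Corollary~10]{JKT} is that a private learner needs
$\Omega(\log^* d)$ examples, where $d$ is the Littlestone dimension of a
multi-class problem or the sequential fat-shattering dimension of a regression
problem. Their converse~\cite[Theorem~11]{JKT} is that a class with $K$ labels
and Littlestone dimension $d$ is privately learnable from
$O_{d,K}\big(\frac{\log(1/\beta\delta)}{\alpha\epsilon}\big)$ examples. This
paper proves both statements from the definitions. The only result that the
proofs quote is Hoeffding's inequality for fair coins.

\subsection{Related works}

The lower bound of~\cite{JKT} follows the plan of~\cite{ALMM}. It extracts
threshold functions from a shattered tree, using a Littlestone dimension with
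tolerance for regression. It then turns the learner into an empirical learner,
makes it homogeneous by the hypergraph Ramsey theorem, and ends with a binary
search argument. Dharangutte and Sanyal~\cite{DS1} keep the Ramsey step and
replace the binary search by Hilbert's inequality, which allows
$\delta=O(1/m)$ for $m$ examples. In~\cite{DS2} they characterize the sample
complexity of binary classes and gain a factor $\log\log^* d$ when
$\delta=m^{-2}$.

The closest work is that of Fioravanti, Hanneke, Moran, Schefler and
Tsubari~\cite{FHMST}. They avoid thresholds by reducing from the interior point
problem, which Bun, Nissim, Stemmer and Vadhan~\cite{BNSV} had used against
proper learners. From~\cite{FHMST} we take the idea of drawing a random branch
and reporting the deepest well-predicted stretch of it. There, each input point
becomes one example on the branch. To show that the learner also predicts well
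on a long stretch between the examples, they develop a Ramsey theorem for
trees. Here, each input point becomes a \emph{distribution over a whole
stretch}, so the PAC guarantee itself gives that conclusion. We know of no
earlier proof for improper learners that avoids Ramsey theory.

The converse in~\cite{JKT} adapts the tournament of~\cite{BLM}, and ours is a
pared-down form of the same idea. Our selection step is a variant of the
exponential mechanism~\cite{MT} that may abstain, close to the sparse selection
of~\cite{GKM} used in~\cite{Lyu}. For binary classes, far better dependence on
$d$ is known, through irreducible classes~\cite{GGKM,Lyu} and through the rank
and counting lemmas of Moran and Yan~\cite{MY}. Such bounds extend to $K$
labels by a further reduction~\cite{BGS}. The statement of~\cite{JKT} needs
none of this machinery. Our constant, like theirs, is doubly exponential in
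$d$.

\subsection{Main results and techniques}

\begin{itemize}[leftmargin=*]
\item In Section~\ref{sec:link}, we turn any private learner, proper or not,
into a private interior point algorithm (Lemma~\ref{lem:link}). This is the
main new step. It takes the place of the dimension with tolerance, the
thresholds, the empirical learner and the Ramsey argument.

\item In Section~\ref{sec:lower}, we give the short induction of~\cite{BNSV} in
full and deduce the lower bound in both settings (Theorem~\ref{thm:lower}).
The assumptions on accuracy and privacy are weaker than in~\cite{JKT}.

\item In Section~\ref{sec:upper}, we prove the converse
(Theorem~\ref{thm:upper}). Our tournament gives up on a tie instead of
resampling. This removes the rejection sampling, the estimate of its expected
cost, its truncation, and the extension of the online learner to non-realizable
sequences. One weighted draw then replaces both the stable histogram and the
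generic private learner.
\end{itemize}

\section{Preliminaries}

In multi-class classification, $\cY=[K]$, the class is $\cH\subset\cY^{\cX}$,
and the loss is $\ind(\hat y\ne y)$. In regression, $\cY=[-1,1]$, the class is
$\cF\subset\cY^{\cX}$, and the loss is $|\hat y-y|$. A \emph{hypothesis} is any
function $h:\cX\to\cY$, and $\loss_{\cD}(h)$ is its expected loss under a
distribution $\cD$ on $\cX\times\cY$. As in~\cite{JKT}, the events considered
are assumed measurable.

\subsection{PAC learning}

\begin{definition}[Accuracy]\label{def:pac}
A learner $\cA$ with $m\ge1$ examples is $(\alpha,\beta)$-accurate for a class
if the following holds for every admissible $\cD$. With probability at least
$1-\beta$ over $S\sim\cD^m$ and the coins of $\cA$, the loss of $\cA(S)$
exceeds the infimum loss in the class by at most $\alpha$. For $\cH$,
admissible means realizable: some $h\in\cH$ has loss zero. For $\cF$ at scale
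$\gamma$, it means that some $f\in\cF$ satisfies $|f(x)-y|\le\gamma/100$ almost
surely.
\end{definition}

Every agnostic regression learner meets this definition. It is also what the
proof in~\cite[Appendix~B]{JKT} uses, since that proof runs the learner on
labels that are only within $\gamma/100$ of a member of $\cF$. Some tolerance
is necessary. If accuracy is required only for exact real labels, as a literal
reading of~\cite[Definition~1]{JKT} would have it, then the regression lower
bound is false (Appendix~\ref{app:exact}).

\subsection{Differential privacy}

\begin{definition}[Differential privacy~\cite{DR}]
An algorithm $\cA$ is $(\epsilon,\delta)$-DP if
$\prob(\cA(S)\in E)\le e^{\epsilon}\,\prob(\cA(S')\in E)+\delta$ for all events
$E$ and all inputs $S,S'$ that differ in one entry.
\end{definition}

If $\cA$ is $(1,\delta)$-DP and $S,S'$ differ in at most $k$ entries, then $k$
applications of the definition give
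\begin{equation}\label{eq:group}
\prob(\cA(S)\in E)\le e^{k}\,\prob(\cA(S')\in E)+\delta\,\frac{e^k-1}{e-1}.
\end{equation}

\subsection{Online learning}

A \emph{tree} of depth $d$ assigns a point $x_v\in\cX$ to each binary string
$v$ of length less than $d$. A \emph{branch} is a string $b\in\{0,1\}^d$. Its
node at \emph{level} $t\in[d]$ is $b_{<t}=(b_1,\dots,b_{t-1})$.

The class $\cH$ \emph{shatters} the tree if there are labels $y_v^0\ne y_v^1$
such that each branch $b$ has an $h_b\in\cH$ with $h_b(x_v)=y_v^{b_t}$ at every
node $v=b_{<t}$. The class $\cF$ \emph{$\gamma$-shatters} it if there are
numbers $s_v$ such that each branch $b$ has an $f_b\in\cF$ with
$(2b_t-1)(f_b(x_v)-s_v)\ge\gamma/2$ at every node $v=b_{<t}$. The largest
depths of such trees are $\Ldim(\cH)$ and $\fat_\gamma(\cF)$, with
$\Ldim(\emptyset)=-1$. Online learnability is equivalent to
$\Ldim(\cH)<\infty$~\cite{Lit,DSBS}, and to $\fat_\gamma(\cF)<\infty$ for all
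$\gamma>0$~\cite{RST}. Following~\cite{JKT}, we state the theorems in terms of
these dimensions.

\subsection{Additional notation}

We write $\log$ for the base-two logarithm. Let $\twr_0(x)=x$ and
$\twr_{n+1}(x)=2^{\twr_n(x)}$, and let $\log^*x$ be the number of logarithms
needed to bring $x$ to at most $1$. To treat the two settings together, put
\[
Q=1\ \text{ in multi-class classification},\qquad
Q=\lceil100/\gamma\rceil\ \text{ in regression}.
\]

\section{A link between learning and interior points}\label{sec:link}

\begin{definition}[Interior point problem~\cite{BNSV}]
An algorithm $M:[N]^n\to[N]$ finds interior points with probability $p$ if
$\prob(\min u\le M(u)\le\max u)\ge p$ for every $u\in[N]^n$.
\end{definition}

Fix a tree of depth $d$ that is shattered by $\cH$ or $\gamma$-shattered by
$\cF$. Fix also a learner $\cA$ with $m$ examples that is
$(\frac14,\frac12)$-accurate for $\cH$, or
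$(\frac{\gamma}{10},\frac12)$-accurate for $\cF$. At the node $v=b_{<t}$ we
define an example $z_t(b)$ and, for each hypothesis $h$, a guess $g_h(v)$ of
the next bit $b_t$.
\begin{itemize}[leftmargin=*]
\item \emph{Multi-class.} Let $z_t(b)=(x_v,y_v^{b_t})$ and
$g_h(v)=\ind(h(x_v)=y_v^1)$.
\item \emph{Regression.} Split $[-1,1]$ into $Q$ equal intervals and let $y$ be
the midpoint nearest to $f_b(x_v)$. Let $z_t(b)=(x_v,y)$ and
$g_h(v)=\ind(h(x_v)\ge s_v)$.
\end{itemize}
Say that $h$ \emph{misses} level $t$ if $g_h(b_{<t})\ne b_t$. We need only two
properties of this setup.
\begin{enumerate}[label=(P\arabic*),leftmargin=*]
\item Once $b_1,\dots,b_t$ are fixed, $z_t(b)$ has at most $Q$ possible values.
\item Fix $b$ and a distribution $\mu$ on levels, and run $\cA$ on the examples
$z_t(b)$ for $m$ independent draws $t\sim\mu$. With probability at least
$\frac12$, the levels missed by its output have $\mu$-measure at most
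$\frac14$.
\end{enumerate}
Property (P1) is immediate. For (P2) in the multi-class case, the examples are
realized by $h_b$ and each miss costs loss $1$. In regression, rounding moves a
label by at most $0.01\gamma$. So an accurate output has loss at most
$0.11\gamma$, each miss costs at least $0.49\gamma$, and $0.11/0.49<\frac14$.

Given $N$, let $L=\lceil 8\ln(4NQ^m)\rceil$. For $j\in[N]$, \emph{block} $j$
consists of the levels $(j-1)L+1,\dots,jL$.

\begin{algorithm}[ht]
\caption{Interior point algorithm $M$}\label{alg:M}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $u\in[N]^m$
\STATE Draw a uniformly random branch $b$
\STATE For each $r\in[m]$, draw $(i_r,o_r)\in[m]\times[L]$ uniformly and
independently, and set $t_r=(u_{i_r}-1)L+o_r$
\STATE Let $h=\cA\big(z_{t_1}(b),\dots,z_{t_m}(b)\big)$
\STATE Call a block \emph{good} if $h$ misses at most $L/4$ of its levels
\STATE \textbf{Output:} the largest index of a good block, or $1$ if there is
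none
\end{algorithmic}
\end{algorithm}

\begin{lemma}[A learner finds interior points]\label{lem:link}
If $d\ge NL$ and $\cA$ is $(1,\delta)$-DP, then Algorithm~\ref{alg:M} is
$(m,3\delta)$-DP and finds interior points with probability $\frac14$.
\end{lemma}

\begin{proof}
\emph{The output is not too small.} The levels $t_r$ are independent draws from
the average of the uniform distributions on blocks $u_1,\dots,u_m$. By (P2),
with probability at least $\frac12$ one of these blocks is good, and then
$M(u)\ge\min u$.

\emph{The output is not too large.} Let $j=\max u$. Condition on
$t_1,\dots,t_m$, the coins of $\cA$, and the first $jL$ bits of $b$. By (P1),
$h$ is now one of at most $Q^m$ fixed hypotheses, while the remaining bits of
$b$ are still independent and fair. A fixed hypothesis guesses each bit from
the earlier ones, so its misses after level $jL$ are independent fair coins. By
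Hoeffding's inequality, $L$ fair coins show at most $L/4$ heads with
probability at most $e^{-L/8}$. A union bound over hypotheses and blocks gives
$\prob(M(u)>j)\le Q^mNe^{-L/8}\le\frac14$. So $M$ succeeds with probability at
least $\frac12-\frac14$.

\emph{Privacy.} Let $u,u'$ differ in entry $i$, and fix $b$ and all
$(i_r,o_r)$. The two samples given to $\cA$ differ in at most
$k=|\{r:i_r=i\}|$ entries, and the output is a fixed function of $h$. Apply
\eqref{eq:group}, bound the leading factor $e^k$ by $e^m$, and average. Since
$\E e^k=(1+\frac{e-1}{m})^m\le e^{e-1}<6$, the additive term is at most
$5\delta/(e-1)\le3\delta$.
\end{proof}

The privacy factor $e^m$ is very large. We will see that this is harmless,
because it enters the final bound only inside a $\log^*$.

\section{Private learnability implies online learnability}\label{sec:lower}

It remains to show that interior points are hard to find privately. The
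argument is that of~\cite[Section~3.2]{BNSV}, arranged to allow any $\epsilon$.
For an integer $B\ge2$, let $N_0=1$ and $N_{n+1}=B^{N_n}$.

\begin{lemma}[Hardness of interior points]\label{lem:ip}
Let $n\ge1$. If an $(\epsilon,\delta)$-DP algorithm $M:[N_n]^n\to[N_n]$ finds
interior points with probability $p$, then $p\le n(e^{\epsilon}/B+\delta)$.
\end{lemma}

\begin{proof}
For $n=1$, choose $u\in[B]$ with $\prob(M(1)=u)\le1/B$. Then
$p\le\prob(M(u)=u)\le e^\epsilon/B+\delta$.

Now let $M$ take $n+1$ points of $[N_{n+1}]$, which we identify with the
strings $[B]^{N_n}$ in lexicographic order. Define $M'$ on $u\in[N_n]^n$ as
follows. Draw a uniform string $w$, and let $w^i$ be its first $u_i$ letters
padded with $1$'s. Let $\ell$ be the length of the longest common prefix of $w$
and $M(w^1,\dots,w^n,w)$, and output $\max(\ell,1)$. Changing $u_i$ changes
only $w^i$, so $M'$ is $(\epsilon,\delta)$-DP.

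All inputs to $M$ begin with the first $\min u$ letters of $w$, and so does
every string between them. Hence $\ell\ge\min u$ with probability at least $p$.
If $\ell>j:=\max u$, then the output of $M$ agrees with $w$ in letter $j+1$.
With the last input $w$ replaced by $11\cdots1$, this agreement has probability
$1/B$, because $w^1,\dots,w^n$ are independent of that letter. Applying privacy
for each fixed $w$ and averaging gives
$\prob(\ell>\max u)\le e^\epsilon/B+\delta$. So $M'$ finds interior points with
probability $p-(e^\epsilon/B+\delta)$, and induction completes the proof.
\end{proof}

Lemmas~\ref{lem:link} and~\ref{lem:ip} together give the first implication.

\begin{theorem}[Private learnability implies online learnability]
\label{thm:lower}
Suppose that $\Ldim(\cH)\ge d$ and $\cA$ is $(\frac14,\frac12)$-accurate for
$\cH$, or that $\fat_\gamma(\cF)\ge d$ and $\cA$ is
$(\frac\gamma{10},\frac12)$-accurate for $\cF$. If $\cA$ uses $m$ examples and
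is $(1,\delta)$-DP with $\delta\le\frac1{25m}$, then
\[
\log^*\frac{d}{\log 2Q}\le m+\log^*m+O(1),
\]
with an absolute constant. In particular $m=\Omega(\log^*d)$, uniformly in $K$
for classification and at every fixed scale $\gamma$ for regression.
\end{theorem}

\begin{proof}
Take $B=\lceil8me^m\rceil$ and $N=N_m$. If $d\ge NL$, the two lemmas give
\[
\tfrac14\le m\big(e^m/B+3\delta\big)\le\tfrac18+\tfrac3{25}<\tfrac14,
\]
which is absurd. So $d<NL=O(N^2\log2Q)$, where we used $m\le N$. Next,
$2BN_{n+1}\le2^{B}\cdot2^{BN_n}\le2^{2BN_n}$, so $N\le\twr_m(2B)$ by induction.
Therefore $\log^*N\le m+\log^*(2B)\le m+\log^*m+O(1)$.
\end{proof}

This contains~\cite[Corollary~10]{JKT}, which assumes accuracy
$(\frac1{16},\frac1{16})$ or $(\frac\gamma{200},\frac\gamma{200})$, with
$\epsilon=0.1$ and $\delta=O(\frac1{m^2\log m})$; the constant in their proof
is $\frac1{1000}$. The quantity inside $\log^*$ in that proof is
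$K^{-2}\log_Kd$ or $10^{-4}\gamma^2\log_{100/\gamma}d$, so nothing is lost in
the dependence on $K$ or $\gamma$. Appendix~\ref{app:gamma} removes the
dependence on $\gamma$ entirely for agnostic learners.

\section{Online learnability implies private learnability}\label{sec:upper}

\begin{theorem}[Online multi-class learning implies private learning]
\label{thm:upper}
Let $\cH\subset[K]^{\cX}$ have $\Ldim(\cH)=d$, and let
$\epsilon,\delta\in(0,1)$ and $\alpha,\beta\in(0,\frac12)$. There is an
$(\epsilon,\delta)$-DP, $(\alpha,\beta)$-accurate learner for $\cH$ that uses
$O_{d,K}\big(\frac{\log(1/\beta\delta)}{\alpha\epsilon}\big)$ examples.
\end{theorem}

This is~\cite[Theorem~11]{JKT}. The constant there is written $O_d$ but also
depends on $K$. As in~\cite{BLM,JKT}, we first build a \emph{globally stable}
learner, one that returns some fixed hypothesis with probability bounded away
from zero. We then make it private.

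\subsection{Online learning implies globally stable learning}

For $V\subset\cH$, let $V[x,y]=\{h\in V:h(x)=y\}$. For nonempty $V$, let
$\sigma_V(x)$ be the least label $y$ that maximizes $\Ldim(V[x,y])$. This is
Littlestone's standard optimal predictor~\cite{Lit}. Let $\sigma_\emptyset$ be
a failure symbol $\bot$, which does not count as a hypothesis. If all members
of a nonempty $V$ give $x$ the same label, then so does $\sigma_V$. Also,
\begin{equation}\label{eq:drop}
y\ne\sigma_V(x)\quad\Longrightarrow\quad\Ldim(V[x,y])<\Ldim(V).
\end{equation}
Otherwise $V[x,y]$ and $V[x,\sigma_V(x)]$ would both shatter trees of depth
$\Ldim(V)$, and joining these below $x$ would give a deeper tree shattered by
$V$.

Fix $n$, and define random classes $V_k$, each built from $2^kn$ examples.
\begin{itemize}[leftmargin=*]
\item $V_0$ consists of the members of $\cH$ consistent with its $n$ examples.
\item For $V_{k+1}$, build independent copies $V,V'$ of $V_k$ from the two
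halves of the examples. If both are nonempty and $\sigma_V\ne\sigma_{V'}$,
choose a point $x$ where the predictors differ, draw $y\in[K]$ uniformly, and
set $V_{k+1}=(V\cap V')[x,y]$. Otherwise set $V_{k+1}=\emptyset$.
\end{itemize}
The learner $G$ takes $2^dn$ examples, draws $k\in\{0,\dots,d\}$ uniformly,
builds $V_k$ from the first $2^kn$ examples, and outputs $\sigma_{V_k}$.

\begin{lemma}[Global stability]\label{lem:gs}
Let $\cD$ be realizable, and let $q(f)$ be the probability that $G$ outputs $f$
on i.i.d.\ examples from $\cD$. Every hypothesis $f$ has
$q(f)\le e^{-n\,\loss_{\cD}(f)}$, and some hypothesis $f^*$ has
$q(f^*)\ge\eta:=(2K)^{-2^d}/(d+1)$.
\end{lemma}

\begin{proof}
All members of $V_k$ are consistent with the first $n$ examples, and hence so
is any hypothesis that $G$ outputs. Thus $q(f)\le(1-\loss_{\cD}(f))^n$, which
gives the first claim.

The guessed label $y$ differs from at least one of $\sigma_V(x)$ and
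$\sigma_{V'}(x)$. By \eqref{eq:drop} and induction, $\Ldim(V_k)\le d-k$ for
$k\le d+1$, so $V_{d+1}$ is always empty. Fix $c\in\cH$ of loss zero and let
$p_k=\prob(c\in V_k)$. Then $p_0=1$ and $p_{d+1}=0$.

If the second claim fails, then $\prob(\sigma_{V_k}=f)\le\theta:=(2K)^{-2^d}$
for all $k\le d$ and all hypotheses $f$. Given $V\ni c$, the probability that
$c\in V'$ and $\sigma_{V'}\ne\sigma_V$ is then at least $p_k-\theta$. After
that, $y=c(x)$ with probability $1/K$. Hence
\[
p_{k+1}\ge p_k(p_k-\theta)/K.
\]
If $k\le d$ and $p_k\ge(2K)^{1-2^k}$, then $p_k\ge2\theta$, and so
$p_{k+1}\ge p_k^2/(2K)\ge(2K)^{1-2^{k+1}}$. By induction $p_{d+1}>0$, a
contradiction.
\end{proof}

\subsection{Globally stable learning implies private learning}

Let each of $f_1,\dots,f_R$ be a hypothesis or $\bot$, and let $C_f$ be the
number of occurrences of the hypothesis $f$. With $\lambda=\epsilon/2$, define
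weights
\[
w(f)=(1+\lambda)^{C_f}-1,\qquad w(\bot)=1/\delta.
\]
A hypothesis that does not occur has weight zero, so the total weight $Z$ is
finite. The algorithm \textsc{Select} draws its output from the distribution
$w/Z$.

\begin{lemma}[Private selection]\label{lem:select}
Let $\epsilon,\delta,\beta,\eta\in(0,1]$. \textsc{Select} is
$(\epsilon,\delta)$-DP. Suppose the $f_i$ are i.i.d.\ with law $q$, and that
$q(f^*)\ge\eta$ for some hypothesis $f^*$. Call a hypothesis $f$ \emph{rare} if
$q(f)\le\eta/6$. If $R\ge\frac8{\epsilon\eta}\ln\frac7{\eta\beta\delta}$, then
the output is rare or $\bot$ with probability at most $\beta$.
\end{lemma}

\begin{proof}
\emph{Privacy.} Let $w',Z'$ come from a neighboring input. At most one count
exceeds its neighboring value, and it does so by one. So
$w(E)\le(1+\lambda)w'(E)+\lambda$ for every set $E$ of outputs. Exchanging the
two inputs and taking $E$ to be all hypotheses gives
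$Z'\le\frac1\delta+(1+\lambda)(Z-\frac1\delta)+\lambda\le(1+\lambda)Z$. Since
$Z\ge1/\delta$,
\[
\frac{w(E)}{Z}\le(1+\lambda)^2\,\frac{w'(E)}{Z'}+\lambda\delta
\le e^\epsilon\,\frac{w'(E)}{Z'}+\delta.
\]

\emph{Accuracy.} We have $Z\ge(1+\lambda)^{C_{f^*}}$ and
$w(f)\le\lambda C_f(1+\lambda)^{C_f-1}$. Given the input, the failure
probability is therefore at most
\begin{equation}\label{eq:fail}
\frac1\delta(1+\lambda)^{-C_{f^*}}
+\lambda\sum_{i:\,f_i\text{ rare}}(1+\lambda)^{C_{f_i}-1-C_{f^*}}.
\end{equation}
For a fixed rare $f$ and any $j$, the bound $\lambda\le\frac12$ gives
\[
\E(1+\lambda)^{\ind(f_j=f)-\ind(f_j=f^*)}
=1+\lambda q(f)-\frac{\lambda q(f^*)}{1+\lambda}
\le1-\frac{\lambda\eta}2=:\rho.
\]
Conditioned on $f_i=f$, the $i$-th term of the sum in \eqref{eq:fail} is a
product of $R-1$ independent factors of this form. Likewise
$\E(1+\lambda)^{-C_{f^*}}\le\rho^R$. Using
$\lambda R\le\frac4\eta e^{\lambda\eta R/4}$, the expectation of
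\eqref{eq:fail} is at most
\[
\Big(\frac1\delta+\lambda R\Big)e^{-\lambda\eta(R-1)/2}
\le\frac7{\eta\delta}\,e^{-\lambda\eta R/4}\le\beta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $\eta$ from Lemma~\ref{lem:gs}, and set
$n=\lceil\frac1\alpha\ln\frac6\eta\rceil$ and
$R=\lceil\frac8{\epsilon\eta}\ln\frac7{\eta\beta\delta}\rceil$. Run $G$
independently on $R$ disjoint batches, apply \textsc{Select} to the results,
and replace an output of $\bot$ by a fixed hypothesis. For fixed coins of $G$,
one example affects one result, so the learner is $(\epsilon,\delta)$-DP on all
inputs. For realizable $\cD$, Lemma~\ref{lem:gs} supplies $f^*$ and shows that
every hypothesis of loss above $\alpha$ is rare. Lemma~\ref{lem:select} then
gives $(\alpha,\beta)$-accuracy. The number of examples is
$2^dnR=O_{d,K}\big(\frac{\log(1/\beta\delta)}{\alpha\epsilon}\big)$.
\end{proof}

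\section{Discussion}

Theorems~\ref{thm:lower} and~\ref{thm:upper} give the equivalence of~\cite{JKT}
for multi-class classification, and their implication from private to online
learnability for regression. The case $K=2$ is the binary equivalence
of~\cite{ALMM,BLM}.

Our lower bound for classification never uses that the label set is finite, so
it also gives the extension to infinite label sets in~\cite{FHMST}. The
converse fails for such label sets~\cite{Sep}. We have not addressed the
converse for regression, which~\cite{JKT} leaves open; sufficient conditions
appear in~\cite{JKT,Gol}.

\begin{thebibliography}{99}\small

\bibitem{ALMM} N.~Alon, R.~Livni, M.~Malliaris and S.~Moran. Private PAC
learning implies finite Littlestone dimension. \emph{STOC}, 2019.

\bibitem{BGS} M.~Bun, M.~Gaboardi and S.~Sivakumar. Multiclass versus binary
differentially private PAC learning. \emph{NeurIPS}, 2021.

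\bibitem{BLM} M.~Bun, R.~Livni and S.~Moran. An equivalence between private
classification and online prediction. \emph{FOCS}, 2020.

\bibitem{BNSV} M.~Bun, K.~Nissim, U.~Stemmer and S.~Vadhan. Differentially
private release and learning of threshold functions. \emph{FOCS}, 2015.
arXiv:1504.07553.

\bibitem{DSBS} A.~Daniely, S.~Sabato, S.~Ben-David and S.~Shalev-Shwartz.
Multiclass learnability and the ERM principle. \emph{JMLR} 16, 2015.

\bibitem{DS1} P.~Dharangutte and A.~Sanyal. New lower bounds for private PAC
learning. arXiv:2610.41980.

\bibitem{DS2} P.~Dharangutte and A.~Sanyal. The sample complexity of private
PAC learning. arXiv:2612.50950.

\bibitem{DR} C.~Dwork and A.~Roth. The algorithmic foundations of differential
privacy. \emph{Foundations and Trends in Theoretical Computer Science} 9, 2014.

\bibitem{FHMST} S.~Fioravanti, S.~Hanneke, S.~Moran, H.~Schefler and
I.~Tsubari. Ramsey theorems for trees and a general `private learning implies
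online learning' theorem. \emph{FOCS}, 2024. arXiv:2407.07765.

\bibitem{GGKM} B.~Ghazi, N.~Golowich, R.~Kumar and P.~Manurangsi.
Sample-efficient proper PAC learning with approximate differential privacy.
\emph{STOC}, 2021.

\bibitem{GKM} B.~Ghazi, R.~Kumar and P.~Manurangsi. Differentially private
clustering: tight approximation ratios. \emph{NeurIPS}, 2020.

\bibitem{Gol} N.~Golowich. Differentially private nonparametric regression
under a growth condition. \emph{COLT}, 2021.

\bibitem{JKT} Y.~H.~Jung, B.~Kim and A.~Tewari. On the equivalence between
online and private learnability beyond binary classification. \emph{NeurIPS},
2020. Corrected version, arXiv:2006.01980.

\bibitem{Lit} N.~Littlestone. Learning quickly when irrelevant attributes
abound: a new linear-threshold algorithm. \emph{Machine Learning} 2, 1988.

\bibitem{Lyu} X.~Lyu. Private learning of Littlestone classes, revisited.
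\emph{STOC}, 2026. arXiv:2510.00076.

\bibitem{MT} F.~McSherry and K.~Talwar. Mechanism design via differential
privacy. \emph{FOCS}, 2007.

\bibitem{MY} S.~Moran and C.~Yan. Nearly linear private learning of Littlestone
classes. arXiv:2610.23160.

\bibitem{RST} A.~Rakhlin, K.~Sridharan and A.~Tewari. Online learning via
sequential complexities. \emph{JMLR} 16, 2015.

\bibitem{Sep} \emph{Separating online and private learnability using random
graphs.} arXiv:2612.36889.

\end{thebibliography}

\appendix

\section{Section~\ref{sec:lower} complements}

Nothing in this appendix is used in the proofs above.

\subsection{Exact real labels give no lower bound}\label{app:exact}

Let $\cX=\mathbb N$, and assign distinct numbers $\theta_A\in(\frac12,1)$ to
the finite sets $A\subset\mathbb N$. Let $f_A$ equal $\theta_A$ on $A$ and
$-\theta_A$ elsewhere. The class $\cF$ of these functions has
$\fat_1(\cF)=\infty$: place the point $t$ at every node of level $t$ and take
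$s_v=0$. Yet one exactly labeled example identifies the target. By
Lemma~\ref{lem:select} with $\eta=1$, the target can be recovered privately
from $\lceil\frac8\epsilon\ln\frac7{\beta\delta}\rceil$ such examples. For
$\epsilon=0.1$, $\beta=\frac1{200}$ and $\delta=\frac1{1000m^2\log m}$, this is
at most $m$ once $m$ is a large enough constant. So the tolerance in
Definition~\ref{def:pac} cannot be set to zero.

\subsection{A bound uniform in the scale}\label{app:gamma}

Suppose that $d\ge1$ and that the regression learner in Theorem~\ref{thm:lower}
is $(\frac\gamma{200},\frac\gamma{200})$-accurate on all distributions. Let $x$
and $s$ be the point and the number at the root of the tree. Let $\cD_\pm$ give
$x$ the label $\pm1$ with probability $\frac34$ and the opposite label
otherwise. Then $\loss_{\cD_\pm}(h)=1\mp h(x)/2$, so an accurate output has
$h(x)>s$ under $\cD_+$ and $h(x)<s$ under $\cD_-$. Every sample is at least
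$3^{-m}$ times as likely under $\cD_-$ as under $\cD_+$. Hence
$\frac\gamma{200}\ge\frac12\cdot3^{-m}$, which gives $Q\le3^m$. The bound
$d=O(N^2\log2Q)$ in the proof becomes $d=O(N^3)$, so
$\log^*d\le m+\log^*m+O(1)$ with an absolute constant.

\subsection{Smaller \texorpdfstring{$\delta$}{delta}}

Suppose in Theorem~\ref{thm:lower} that also $\delta\le m^{-2}$. Give
Algorithm~\ref{alg:M} only $n=\lceil4m/\ln m\rceil$ input points, and let it
still draw $m$ examples, now with $i_r\in[n]$. In Lemma~\ref{lem:link} only the
additive privacy term changes. It is at most
$\delta\,\E e^k\le\delta e^{2m/n}\le m^{-3/2}$. For large $m$ we have
$n(e^m/B+m^{-3/2})<\frac14$, so the proof of Theorem~\ref{thm:lower} applies
with $N=N_n$ and gives $\log^*(d/\log2Q)=O(m/\log m)$. Thus the bound
$m=\Omega(\log^*d\cdot\log\log^*d)$, proved in~\cite{DS2} for binary classes,
holds in both settings.

\end{document}
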